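\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Square-Root-Log Law for the Injectivity of Random Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many channels does a random convolutional ReLU layer need to tell all inputs apart?
A dense Gaussian layer needs only a constant expansion factor.
We show that no constant suffices once weights are shared.
With one input channel and filters of length $T$, injectivity fails below order $\sqrt{\log T/\log\log T}$ channels.
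For filters as long as the input, order $\sqrt{\log T}$ channels suffice, so the threshold is $(\log T)^{1/2+o(1)}$.
More generally, order $C+\sqrt{C\log N}$ channels suffice for $C$ input channels on any abelian group of order $N$, and this is sharp on the Boolean cube.
For shorter filters, we prove a weaker upper bound which is still sublogarithmic.
Hence, convolutional layers become injective long before they become well conditioned.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ReLU} layer applies a linear map $\Phi$ and then $\rho(t)=\max(t,0)$ to each coordinate.
Whether $\rho\circ\Phi$ is injective decides whether inputs can be recovered from features \cite{bruna}, and whether inference with a generative network is well posed \cite{puthawala}.

For dense Gaussian matrices, this question is well understood.
Injectivity holds with high probability when the ratio of outputs to inputs is at least $10.5$, and fails when it is at most $3.3$ \cite{puthawala}.
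Statistical physics predicts a transition near $6.698$ \cite{maillard}, in numerical agreement with the recent analysis of Xie \cite{xie}.

Much less is known about convolutional layers.
Puthawala \emph{et al.} \cite{puthawala} give a deterministic sufficient condition, but do not determine when random filters meet it.
Ma \emph{et al.} \cite{ma} invert random convolutional generators whose filters do not overlap.
For overlapping filters of length $T$ and $C$ input channels, one can apply the dense result to each patch, at the price of order $CT$ output channels.
A better bound might be sought through the conditioning of $\Phi$, for which Haider \emph{et al.} \cite{haider} propose a number of filters proportional to $\log T$.
To our knowledge, it was open whether injectivity requires any dependence on $T$.

In this article, we show that it does, and that the dependence is polynomially smaller than $\log T$.
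The obstruction is harmonic.
Among many fundamental frequencies, there is one at whose first overtones all filters happen to agree.
A pulse train at that frequency switches off almost every neuron.
For full-length filters, we prove that no input does much better.

Section~\ref{sec:main} states the results and reduces injectivity to counting active neurons.
Section~\ref{sec:lower} constructs the pulse trains.
Section~\ref{sec:upper} proves the upper bound for full-length filters.
The appendix treats shorter filters.

\section{Convolutional ReLU Layers with Gaussian Weights}
\label{sec:main}

Let $G$ be a finite abelian group of order $N$.
An input is a function $x:G\to\RR^C$, and
\begin{equation}
(\Phi x)[n]=\sum_{k\in G}W[k]\,x[n-k],\qquad W[k]\in\RR^{J\times C}.
\end{equation}
The \emph{layer} is $\rho\circ\Phi$.
In the \emph{full-length model}, all entries of all $W[k]$ are i.i.d.\ $\mathcal N(0,1)$.
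In the \emph{finite impulse response (FIR) model}, $G=\ZZ_N$ and $T\le N$.
There, the entries are i.i.d.\ $\mathcal N(0,1)$ for $0\le k<T$ and zero otherwise.
We assume $J\ge C$, since otherwise $\Phi$ has a kernel.

The letters $K$ and $\kappa$ denote large and small positive absolute constants, which may change between occurrences.
We write $|\cdot|$ for the Euclidean norm over channels.

\subsection{The injectivity threshold}

\begin{thm}\label{thm:upper}
In the full-length model, on any $G$, the layer is injective with probability at least $1-e^{-\kappa J}$ if
\begin{equation}\label{eq:upper}
J\ge K\big(C+\sqrt{C\log N}\big).
\end{equation}
\end{thm}

\begin{thm}\label{thm:lower}
(a) In the FIR model, the layer is injective with probability at most $T^{-\kappa}$ if
\begin{equation}\label{eq:lower}
J^2\log(2J/C)\le\kappa\,C\log T.
\end{equation}
(b) In the full-length model on $G=\ZZ_2^d$, the layer is injective with probability at most $2N^{-1/2}$ if $24J^2\le C\log N$.
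\end{thm}

\begin{thm}\label{thm:fir}
In the FIR model, for any $N\ge T$, the layer is injective with probability at least $1-e^{-\kappa J}$ if
\begin{equation}\label{eq:fir}
J\ge K\big(C+C^{0.01}(\log T)^{0.99}\big).
\end{equation}
\end{thm}

On the Boolean cube, the threshold is therefore of order exactly $C+\sqrt{C\log N}$.
For circular convolution with $T=N$ and fixed $C$, it is determined up to a factor of order $\sqrt{\log\log N}$.
For $T<N$, our exponents do not match, and we have not optimized the one in \eqref{eq:fir}.

\subsection{From injectivity to counting}

We say that $x$ \emph{activates} the neuron $(j,n)$ if $(\Phi x)_j[n]\ge0$.
The following criterion is Theorem~1 of \cite{puthawala}.
We recall its short proof.

\begin{lem}\label{lem:dss}
The layer is injective if and only if, for every $x$, the rows of $\Phi$ activated by $x$ have rank $CN$.
\end{lem}
\begin{proof}
If the active rows annihilate some $v\ne0$, then $x$ and $x+tv$ have the same output for small $t$.
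Conversely, if $x$ and $x'$ have the same output, then every row activated by $x+x'$ annihilates $x-x'$.
\end{proof}

Any $CN$ rows of a dense Gaussian matrix with $CN$ columns are almost surely independent.
This property survives weight sharing.

\begin{prop}\label{prop:count}
In the full-length model, almost surely, the layer is injective if and only if every input activates at least $CN$ neurons.
\end{prop}
\begin{proof}
Fix sets $A_j\subseteq G$ with $\sum_j|A_j|=CN$.
The determinant of the rows $(j,n)$, $n\in A_j$, is a polynomial in the weights.
There are finitely many choices of sets, so it suffices to find complex weights at which this polynomial is nonzero.

Let $\hat G$ be the group of characters.
Define the $j$th matroid on $\hat G\times\{1,\dots,C\}$ by representing $(\chi,c)$ as the vector $\chi|_{A_j}$.
Let $S$ be a subset whose projection to $\hat G$ is $P$.
The matrix $(\chi(n))_{n\in A_j,\chi\in P}$ has squared Frobenius norm $|A_j||P|$ and operator norm at most $\sqrt N$.
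Hence
\[
\sum_j\operatorname{rank}_j(S)\ge\sum_j\frac{|A_j||P|}{N}=C|P|\ge|S|.
\]
By the matroid partition theorem \cite{edmonds}, this inequality for all $S$ yields a partition of the ground set into sets $S_j$, each independent in the $j$th matroid.

Put $\hat W(\chi)=\sum_kW[k]\overline{\chi(k)}$.
Choose the weights so that $\hat W(\chi)_{j,c}$ is the indicator of $(\chi,c)\in S_j$.
For $x=\sum_\chi\hat x(\chi)\chi$, we get $(\Phi x)_j=\sum_{(\chi,c)\in S_j}\hat x_c(\chi)\chi$.
If this vanishes on $A_j$ for every $j$, then $x=0$.
\end{proof}

\section{Rare Frequencies meet Pulse Trains}
\label{sec:lower}

\subsection{Circular convolution}

In the FIR model, let $\zeta_j(\theta)=T^{-1/2}\sum_{t<T}W[t]_{j,1}e^{-\ii t\theta}$.
We first find many harmonic series on which these responses are nearly independent.

\begin{lem}\label{lem:indep}
Let $T\ge K$, $s,J\le\log T$, and $M=\lfloor T^{1/10}\rfloor$.
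There are $M$ frequencies $\theta_b\in\frac{2\pi}{N}\ZZ\cap(0,T^{-1/3}]$ such that the family $\zeta_j(k\theta_b)$, over all $j$, $b$ and $1\le k\le s$, is within total variation distance $T^{-1/3}$ of i.i.d.\ standard complex Gaussians.
\end{lem}
\begin{proof}
For $0\le b<M$, set $\theta_b=\frac{2\pi}{N}\lceil N/\sqrt T\rceil(sM+b)$.
Since $kb<sM$, the integers $k(sM+b)$ are distinct.
Thus the $k\theta_b$ lie in $[2\pi/\sqrt T,\,T^{-1/3}]$ and are $2\pi/\sqrt T$-separated.
By summing geometric series, the covariance of the real and imaginary parts differs from $I/2$ by $O(T^{-1/2})$ in each entry.
Distinct channels are independent, so the difference has Frobenius norm $O(\sqrt J\,sMT^{-1/2})$.
Pinsker's inequality bounds the total variation distance by a constant times this norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $m=\lceil2J/C\rceil$ and $s=2m-1$.
By \eqref{eq:lower}, Lemma~\ref{lem:indep} applies.
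Consider the Fej\'er kernel $F(\theta)=\sum_{|k|<m}(1-|k|/m)e^{\ii k\theta}$ and
\[
g(\theta)=\big(3m^{-2}-1+\cos\theta\big)F(\theta)^2 .
\]
By Parseval's identity, $F^2$ has mean at least $2m/3$, and $(1-\cos\theta)F^2$ has mean $1/m$.
So $g$ has mean at least $1/m$.
Also, $g\le0$ for $4/m\le|\theta|\le\pi$.
Subtracting the mean gives $f(\theta)=\sum_{1\le|k|\le s}f_ke^{\ii k\theta}$ with
\[
\sum_k|f_k|\le2m^2,\qquad f(\theta)\le-\frac1m\ \text{ for }\ \frac4m\le|\theta|\le\pi .
\]

Call $\theta_b$ \emph{good} if $|\zeta_j(k\theta_b)-1|\le1/(4m^3)$ for all $j$ and all $1\le k\le s$.
For i.i.d.\ Gaussians, this has probability at least $(16e^4m^6)^{-Js}$, which exceeds $T^{-1/20}$ by \eqref{eq:lower}.
By Lemma~\ref{lem:indep}, a good frequency $\theta$ exists with probability at least $1-T^{-\kappa}$.

Put $f(n\theta)$ in the first input channel and zero in the others.
Then
\[
T^{-1/2}(\Phi x)_j[n]=\sum_kf_k\zeta_j(k\theta)e^{\ii kn\theta}\le f(n\theta)+\frac1{2m}.
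\]
Thus $(j,n)$ is active only if $n\theta$ is within $4/m$ of $2\pi\ZZ$.
The points $n\theta$ cover uniformly a subgroup of the circle of order at least $T^{1/3}$.
The active fraction is therefore at most $4/(\pi m)+T^{-1/3}<C/J$, and Lemma~\ref{lem:dss} concludes.
\end{proof}

The same frequencies show that Theorems~\ref{thm:upper} and~\ref{thm:fir} reach into a regime where stability is lost.
As in \cite{haider}, we compare the conditioning of $\Phi$ with extremes of chi-squared variables.

\begin{prop}\label{prop:unstable}
In the FIR model with $J\le\kappa\log T$, with probability at least $1-T^{-\kappa}$, the ratio of the upper to the lower Lipschitz constant of the layer is at least $\frac12T^{1/(40J)}$.
\end{prop}
\begin{proof}
Use Lemma~\ref{lem:indep} with $s=1$.
For i.i.d.\ Gaussians, the events $\max_j|\zeta_j|^2\le2T^{-1/(20J)}$ and $\min_j|\zeta_j|^2\ge1$ each have probability at least $T^{-1/20}$.
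With the stated probability, each occurs at some $\theta_b$.
Compare the corresponding cosine inputs with the zero input, and use $\|\rho(\Phi x)\|^2+\|\rho(-\Phi x)\|^2=\|\Phi x\|^2$.
\end{proof}

\subsection{The Boolean cube}

On $\ZZ_2^d$, subspaces replace harmonic series.
We find them by a second moment argument, as in the lower bound of \cite{blasiok} for subsampled Hadamard matrices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose $k\ge1$ with $J/C<2^k\le2J/C$.
The variables $N^{-1/2}\hat W(\chi)_{j,1}$ are i.i.d.\ $\mathcal N(0,1)$.
Call $\chi$ good if all $J$ of them lie within $2^{-k}$ of $1$.
This has probability $p\ge(2^{-k}/10)^J\ge e^{-3kJ}$.

Suppose that all nontrivial characters in a $k$-dimensional subspace of $\hat G$ are good.
Their sum equals $-1$ outside a set of density $2^{-k}$.
Put this sum in the first input channel and zero in the others.
Each $N^{-1/2}(\Phi x)_j$ differs from it pointwise by less than $1$.
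The active fraction is at most $2^{-k}<C/J$, so the layer is not injective.

Let $Z$ count such subspaces.
Two independent uniform $k$-dimensional subspaces meet in dimension $i$ with probability at most $2^{ki}2^{(k-d)i}$.
Since $2^i/i\le2^k/k$ for $1\le i\le k$, we have $p^{-2^i}\le e^{6iJ^2/C}\le N^{i/4}$.
Also $2^{2k}\le N^{1/4}$.
Chebyshev's inequality gives
\[
\PP[Z=0]\le\sum_{i=1}^k2^{(2k-d)i}p^{-2^i}\le\sum_{i\ge1}N^{-i/2}\le2N^{-1/2}.\qedhere
\]
\end{proof}

\section{Mirror Descent meets Harmonic Analysis}
\label{sec:upper}

A signal with nonnegative mean which is rarely positive must be spiky: its $L^1$ norm is much smaller than its $L^2$ norm.
We show that part of the spectrum of any spiky signal has a short description.
A random filterbank is unlikely to reproduce any such description.
Only angles enter this last step, so the conditioning of $\Phi$ plays no role.

\subsection{From spiky signals to short descriptions}

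For $y:G\to\RR^L$, we use the normalizations
\[
\|y_j\|_p^p=\frac1N\sum_n|y_j[n]|^p,\qquad\|y\|_p^2=\sum_{j=1}^L\|y_j\|_p^2,
\]
and $\hat y(\chi)=N^{-1}\sum_ny[n]\overline{\chi(n)}$.
The inner product $\langle\cdot,\cdot\rangle$ is that of $\|\cdot\|_2$.
A \emph{pattern} is a pair $(S,t)$, where $S\subseteq\hat G$ and $t:S\to\CC^L\setminus\{0\}$ takes real values at real characters.

\begin{lem}\label{lem:patterns}
Let $0<\alpha\le\kappa$ and
\begin{equation}\label{eq:R}
R=K\big(1+(\alpha\log N+\sqrt\alpha\,L)\log(1/\alpha)\big).
\end{equation}
There is a countable family of patterns, depending only on $G$, $L$ and $\alpha$, with the following properties.

(i) Each pattern has $|S|\ge\alpha^{-1/2}$, and $\sum_{(S,t)}e^{-R|S|}\le1$.

(ii) Let $y:G\to\RR^L$ and $\xi:\hat G\to\CC^L$ satisfy $\|y\|_2=1$, $\|y\|_1^2\le\alpha$ and $\sum_\chi|\hat y(\chi)-\xi(\chi)|^2\le\alpha$.
Then some pattern satisfies
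\begin{equation}\label{eq:match}
|\xi(\chi)-t(\chi)|\le\alpha^{1/5}|t(\chi)|\quad\text{for all }\chi\in S.
\end{equation}
\end{lem}

Naming an arbitrary frequency costs $\log N$, and \eqref{eq:R} reduces this by a factor $\alpha\log(1/\alpha)$.
The lemma is related to the theorem of Bourgain and Talagrand which compares $L^1$ and $L^2$ norms on random sets of characters \cite{talagrand}.
Passing through an exponent close to $1$ is a device from that literature.
Descent methods have been used to describe large spectra by Lee \cite{lee}, and to prove restricted isometry in \cite{burstein}.
We use two accuracies, so that refining a known frequency does not cost $\log N$ again.

\begin{proof}
Let $q=\log(1/\alpha)$, $p=q/(q-1)$, $\eta=\alpha^{1/4}$ and $\eps_k=2^{-k}$.
Take $y,\xi$ as in (ii).
H\"older's inequality gives $\|y\|_p\le\|y\|_1^{1-2/q}\|y\|_2^{2/q}\le e\sqrt\alpha$.

\emph{The descent.}
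For $z:G\to\RR^L$, let $\Psi(z)=\frac12\|z\|_q^2$ and $u=\nabla\Psi(z)$.
We use the standard smoothness inequality
\begin{equation}\label{eq:smooth}
\Psi(z+h)\le\Psi(z)+\langle u,h\rangle+\tfrac q2\|h\|_q^2,
\end{equation}
which follows in each channel by differentiating twice and applying H\"older's inequality.
The potential $\Psi(z)-\langle y,z\rangle$ vanishes at $z=0$ and is never below $-\frac12\|y\|_p^2\ge-e^2\alpha/2$.

Fix a $\frac12$-net of the unit sphere of $\CC^L$ with at most $25^L$ points.
Suppose that $|\hat y(\chi)-\hat u(\chi)|>\eps$.
Then for some $v$ in the net, $h=\re(v\chi)$ satisfies $\langle y-u,h\rangle\ge\eps/2$ and $\|h\|_q\le1$.
An \emph{$\eps$-step at $\chi$} replaces $z$ by $z+\eps h/(2q)$ and updates $u$.
By \eqref{eq:smooth}, it lowers the potential by at least $\eps^2/(8q)$.

Start from $z=0$.
Stage $k=0,1,\dots$ has two phases.
\begin{enumerate}
\item Make $\eps_k$-steps until $|\hat y-\hat u|\le\eps_k$ on $\hat G$.
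Then set $S_k=\{\chi:|\hat u(\chi)|>2\eps_k\}$.
\item Make $\eta\eps_k$-steps at characters in $S_k$ until $|\hat y-\hat u|\le\eta\eps_k$ on $S_k$.
Then set $t_k=\hat u$.
\end{enumerate}
If the phases take $d_k$ and $d_k'$ steps, the bound on the potential gives
\begin{equation}\label{eq:budget}
\sum_k\eps_k^2\,(d_k+\eta^2d_k')\le30\alpha q.
\end{equation}
In particular, each phase terminates.

\emph{The sets.}
We have $\{|\hat y|>3\eps_k\}\subseteq S_k\subseteq\{|\hat y|>\eps_k\}$.
Since $\sum_\chi|\hat y(\chi)|^2=1$, it follows that
\begin{equation}\label{eq:mass}
\tfrac1{36}\le\sum_k\eps_k^2|S_k|\le\tfrac43.
\end{equation}
Let $S_k'$ be the part of $S_k$ where $|\hat y-\xi|\le\eta\eps_k$.
On it, $|\xi-t_k|\le2\eta\eps_k$ and $|t_k|\ge(1-\eta)\eps_k$.
So $(S_k',t_k)$ satisfies \eqref{eq:match}.
Moreover,
\[
\sum_k\eps_k^2|S_k\setminus S_k'|\le\frac4{3\eta^2}\sum_\chi|\hat y(\chi)-\xi(\chi)|^2\le\tfrac43\sqrt\alpha.
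\]
Since $|\hat y|\le\|y\|_1$, the set $S_k$ is empty unless $\eps_k<\sqrt\alpha$.
Thus the stages with $|S_k'|<\alpha^{-1/2}$ contribute at most $\frac43\sqrt\alpha$ to $\sum_k\eps_k^2|S_k'|$.
Calling the other stages \emph{large}, we obtain
\begin{equation}\label{eq:large}
\sum_{k\text{ large}}\eps_k^2|S_k'|\ge\tfrac1{40}.
\end{equation}

\emph{The code.}
We record stage $k$ as follows.
First, list the pairs $(\chi,v)$ of phase 1.
Then, for each $\chi\in S_k$ in a fixed order, list the vectors $v$ used at $\chi$ in phase 2, and add a bit for membership in $S_k'$.
One flag bit per entry and a stop bit delimit each list.
A final bit tells whether another stage follows.

The variable $z$ is the sum of the steps, whatever their order.
A decoder therefore recovers $z$ after each phase, and hence $S_k$, $S_k'$ and $t_k$, without knowing $y$.
The records form a prefix-free code, in which stage $k$ takes
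\[
b_k\le K\big(1+|S_k|+d_k(\log N+L)+d_k'L\big)
\]
bits.
By \eqref{eq:budget} and \eqref{eq:mass}, with a suitable constant in \eqref{eq:R},
\[
\sum_k\eps_k^2(b_0+\dots+b_k)=\tfrac43\sum_k\eps_k^2b_k\le R/40.
\]
Comparing with \eqref{eq:large}, some large stage has $b_0+\dots+b_k\le R|S_k'|$.

Take as our family all patterns with $|S|\ge\alpha^{-1/2}$ that have a record of at most $R|S|$ bits.
We have just proved (ii), and (i) follows from Kraft's inequality.
\end{proof}

\subsection{From short descriptions to injectivity}

We need two facts about Gaussian matrices.

\begin{lem}\label{lem:gauss}
(a) Let $J\ge Kn$.
With probability at least $1-e^{-\kappa J}$, every vector in the range of a real standard Gaussian $J\times n$ matrix has at least $J/4$ nonnegative entries.

(b) Let $V$ be the range of a real or complex standard Gaussian $L\times C$ matrix, with $L\ge2C$.
For $t\ne0$ over the same field and $0<\eta\le\frac12$, we have $\PP[\operatorname{dist}(t,V)\le\eta|t|]\le(2\eta)^{L/2}$.
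\end{lem}
\begin{proof}
(a) Closed half-spaces through the origin have VC dimension $n$ and Gaussian measure $\frac12$.
The Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{devroye} bounds the failure probability by $8(eJ/n)^ne^{-J/512}$.

(b) By rotation invariance, $\operatorname{dist}(t,V)/|t|$ has the law of $|g'|/|g|$.
Here $g$ is standard Gaussian in $\RR^n$ with $n\in\{L,2L\}$, and $g'$ consists of $b\ge n/2$ of its coordinates.
Hence the probability is at most
\[
\EE\exp\Big(\frac{|g|^2}4-\frac{|g'|^2}{4\eta^2}\Big)\le2^{n/2}\eta^b\le(2\eta)^{L/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\lceil J/8\rceil$ and $\alpha=32C/J$.
A subscript $U$ denotes restriction to a set $U$ of $L$ output channels.
For $y=\Phi x$, we have $\hat y(\chi)=\hat W(\chi)\hat x(\chi)$.
The matrix $N^{-1/2}\hat W(\chi)$ is standard Gaussian, real if $\chi$ is real and complex otherwise.
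These matrices are independent across conjugate pairs $\{\chi,\bar\chi\}$.
Almost surely, every $\hat W_U(\chi)$ has rank $C$.
We also assume the event of Lemma~\ref{lem:gauss}(a) at the trivial character.

Suppose that the layer is not injective.
By Proposition~\ref{prop:count}, some $x$ activates fewer than $CN$ neurons, and then $x\ne0$.
At least $J/4$ channels of $y$ have nonnegative mean.
Fewer than $J/8$ have an active fraction above $8C/J$.
So there is a set $U$ of $L$ channels on which
\[
\|y_j\|_1\le2\|\rho(y_j)\|_1\le2\sqrt{8C/J}\,\|y_j\|_2.
\]
Since $y_U\ne0$, we may rescale so that $\|y_U\|_2=1$ and $\|y_U\|_1^2\le\alpha$.
Lemma~\ref{lem:patterns} with $\xi=\hat y_U$ gives a pattern such that
\begin{equation}\label{eq:event}
\operatorname{dist}\big(t(\chi),\operatorname{range}\hat W_U(\chi)\big)\le\alpha^{1/5}|t(\chi)|,\quad\chi\in S.
\end{equation}

Now fix $U$ and a pattern.
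The set $S$ meets at least $|S|/2$ conjugate pairs.
By Lemma~\ref{lem:gauss}(b), the event \eqref{eq:event} has probability at most $(2\alpha^{1/5})^{L|S|/4}\le\alpha^{L|S|/24}$.
By taking $K$ large in \eqref{eq:upper}, we make $\alpha$ and $\alpha\log N/L\le256\,C\log N/J^2$ as small as we wish.
Hence $R\le L\log(1/\alpha)/48$.
Summing over $U$ and all patterns gives at most
\[
2^J\sum_{(S,t)}e^{-R|S|}\alpha^{L|S|/48}\le2^J\alpha^{L/48}\le e^{-J}.\qedhere
\]
\end{proof}

\section{Conclusion}

Weight sharing rules out a constant injectivity threshold for Gaussian ReLU layers.
For circular convolution with full-length filters and fixed $C$, the threshold is $(\log N)^{1/2+o(1)}$ channels.
On the Boolean cube, it is of order exactly $C+\sqrt{C\log N}$.
For long FIR filters, whatever the signal length, there is a range of widths in which the layer is injective although its condition number diverges.

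Two gaps remain.
On $\ZZ_N$, our bounds differ by a factor of order $\sqrt{\log\log N}$.
For $T<N$, we have only placed the exponent of $\log T$ between $1/2$ and $0.99$, and we conjecture that it is $1/2$.

\section{Appendix}

We prove Theorem~\ref{thm:fir}.
With short filters, active neurons must be counted locally.
A \emph{window} is a set of $T$ consecutive output positions.

\begin{lem}\label{lem:hall}
In the FIR model, almost surely, every set of rows with at least $2CT$ members in each window has rank $CN$.
\end{lem}
\begin{proof}
Fix such a set.
Join its row $(j,n)$ to the column $(c,m)$ if the lag $(n-m)\bmod N$ is less than $T$.
A nonempty set $P$ of input positions is seen from the output positions $P+[0,T)$.
These form disjoint arcs of length at least $T$, so they contain at least $|P|/(2T)$ disjoint windows, and hence at least $C|P|$ rows.
By Hall's theorem, the columns can be matched to $CN$ of the rows.
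We show that the corresponding minor is a nonzero polynomial.

Let $\delta=1/(J+1)$.
Place row $(j,n)$ at $n+j\delta$ and column $(c,m)$ at $m+c\delta$, and repeat with period $N$ on $\RR$.
Perfect matchings correspond to periodic bijections with lags in $[0,T)$.
Substitute
\[
W[k]_{j,c}=\tau^{(k+j\delta-c\delta-\gamma)^2}.
\]
A matching then contributes $\pm\tau^E$, where $E$ sums $(\text{displacement}-\gamma)^2$ over one period.

Uncrossing two edges, together with their translates, keeps the lags in $[0,T)$ and strictly lowers $E$.
So every minimizer of $E$ is an increasing bijection.
Distinct increasing bijections differ by a shift of the ordered columns, so they have distinct total displacements.
For all but finitely many $\gamma$, they therefore have distinct $E$.
The minimizer is then unique, and the minor is nonzero for small $\tau>0$.
\end{proof}

Set
\[
B=\lceil K_1(1+J^{-1}\log T)\rceil,\qquad\alpha=B^{-99},
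\]
where $K_1$ is a large absolute constant.
Below, the constants $K,\kappa$ do not depend on $K_1$, so we may take $B$ as large as needed.
Condition \eqref{eq:fir}, with a constant depending on $K_1$, gives $\alpha J\ge2C$.
Theorem~\ref{thm:fir} thus follows from Lemmas~\ref{lem:dss} and~\ref{lem:hall} and the next statement, applied to periodic sequences.

\begin{prop}
Let $\alpha J\ge2C$.
With probability at least $1-e^{-\kappa J}$, for every $x:\ZZ\to\RR^C$, the vectors $y[n]=\sum_{0\le k<T}W[k]x[n-k]$, $0\le n<T$, have at least $\alpha JT$ nonnegative entries in total.
\end{prop}

\begin{proof}
\emph{Step 1: typical filters.}
Let $L=\lceil J/8\rceil$ and $D=B^4$.
For a sequence $z$ of $T$ vectors in $\CC^C$, write $Wz=\sum_kW[k]z[k]$ and $\|z\|^2=\sum_k|z[k]|^2$.

Let $\ell\le T$ range over powers of two.
There are at most $J^2$ of them.
Put $\Lambda=\min(T,B^2\ell)$.
For $\omega\in\frac{2\pi}\ell\ZZ$, let $E_{\ell,\omega}$ be the space of sequences
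\[
z[k]=e^{-\ii k\omega}p(k)\,\mathbf 1_{0\le k<\Lambda},
\]
where $p$ is a $\CC^C$-valued polynomial of degree less than $D$.
With probability at least $1-e^{-\kappa J}$, the following hold.
\begin{itemize}
\item[(E1)] $\|\sum_{k<u}W[k]e^{-\ii k\theta}\|_{\rm op}\le B\sqrt{uJ}$ for all $u\le T$ and all $\theta$.
\item[(E2)] $2^{-B/8}\|z\|\le|W_Uz|/\sqrt J\le B\|z\|$ for all $\ell$, $\omega$, $z\in E_{\ell,\omega}$ and $|U|=L$.
\item[(E3)] For all $\ell$ and real $z\in E_{\ell,0}$, at least $J/4$ entries of $Wz$ are nonnegative.
\end{itemize}
Indeed, the upper bounds follow from Gaussian concentration of the operator norm.
For (E1), Bernstein's inequality for trigonometric polynomials reduces $\theta$ to a grid of $KT$ points.
In (E2), the real and imaginary parts of $z$ lie in a real space of dimension $n\le2CD\le L/2$.
The least singular value of an $L\times n$ Gaussian matrix is below $\eps\sqrt L$ with probability at most $(K\eps)^{L/2}$ \cite[Prop.~10.4]{halko}.
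The union bounds succeed because $BJ\ge K_1(J+\log T)$.
Finally, (E3) follows from Lemma~\ref{lem:gauss}(a).

\emph{Step 2: choice of scale.}
Suppose that $x$ violates the conclusion.
After a small perturbation, no $x[m]$ vanishes.
Let $X_n=(x[n-k])_{0\le k<T}$ be the patch at $n$, so that $y[n]=WX_n$.
Put $n_0=\lfloor(T-1)/2\rfloor$.

We may assume that the lags $k\le(T-1)/2$ carry at least half of $\|X_{n_0}\|^2$.
Otherwise, reverse time in $x$ and $W$ so that $y[n]$ becomes $y[2n_0-n]$.
This preserves the law of $W$ and at most doubles the failure probability.
Set $x[m]=0$ for $m\le n_0-T$, and let $b[n]^2=\sum_{m\le n}|x[m]|^2$.
For $n_0\le n\le2n_0$, the output is unchanged and $\|X_n\|^2\ge b[n]^2/2$.

Split $(n_0-T,2n_0]$ into the intervals $I_i=\{n:2^i\le b[n]<2^{i+1}\}$.
Let $I_i'=I_i\cap[n_0,2n_0]$, and let $a_i$ count the active neurons at positions in $I_i'$.
Then
\[
\sum_i\Big(\frac{a_i}{\alpha J}+\frac1B\sum_{u\ge0}2^{-u/B}|I_{i-u}|\Big)\le5T\le10\sum_i|I_i'|.
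\]
Choose $i$ with $I_i'\neq\emptyset$ whose summand is at most $10|I_i'|$.
Choose an interval $I\subseteq I_i'$ whose length $\ell\ge|I_i'|/2$ is a power of two.
Rescale and translate so that $i=0$ and $I=[0,\ell)$, and set $x=0$ after $I$.
At most $20\alpha J\ell$ neurons are active on $I$, and
\[
|I_0|+\dots+|I_{-u}|\le20B\ell\,2^{u/B}\quad\text{for all }u\ge0.
\]

Let $x^0$ be the restriction of $x$ to $I_{-B}\cup\dots\cup I_0$.
It has norm at most $2$.
For $n\in I$, its patch $X_n^0$ is supported on $k<\Lambda$ and has norm at least $\frac12$.
The part of $x$ on $I_{-u}$ has norm at most $2^{1-u}$, and reaches $I$ only through lags below $20B\ell\,2^{u/B}$.
Applying (E1) and Plancherel's identity to each $u>B$ gives
\begin{equation}\label{eq:tail}
\sum_{n\in I}|y[n]-WX_n^0|^2\le KB^34^{-B}J\ell.
\end{equation}

\emph{Step 3: frequency localization.}
Let $a=\lceil\ell/B\rceil$.
Let $h$ be $\ell$ times the $B$-fold convolution of the uniform distribution on $\{0,\dots,a-1\}$.
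It is supported in $I$, with $0\le h\le B$.
The function $H(\delta)=\ell^{-1}\sum_nh[n]e^{-\ii n\delta}$ satisfies $|H(\delta)|\le\min(1,\pi/(a|\delta|))^B$ on $[-\pi,\pi]$.

Regard $v=hy$ as a function on $\ZZ_\ell$, and put $Z_\omega=\ell^{-1}\sum_nh[n]e^{-\ii n\omega}X_n^0$.
By Parseval's identity, $\sum_\omega\|Z_\omega\|^2\ge\frac14$.
Write $x^0[m]=\int\tilde x(\theta)e^{\ii m\theta}d\theta$, with normalized measure on $[-\pi,\pi]$.
For $0\le k<\Lambda$,
\[
Z_\omega[k]=e^{-\ii k\omega}\int H(\delta)e^{\ii k\delta}\tilde x(\omega-\delta)\,d\delta.
\]
Define $z_\omega\in E_{\ell,\omega}$ by restricting this integral to $|\delta|\le2\pi/a$ and replacing $e^{\ii k\delta}$ by its Taylor polynomial of degree $D-1$.
On that range, $|\Lambda\delta|\le2\pi B^3$, so $\sum_{r\ge D}|\Lambda\delta|^r/r!\le2^{-B}$.

Let $\|z\|_*=\|z\|+|Wz|/\sqrt J$.
By (E1) and summation by parts, for any unit vector $w\in\CC^C$ and any $r\ge0$, the sequence $((k/\Lambda)^re^{-\ii k\theta}w)_{k<\Lambda}$ has $\|\cdot\|_*\le3B\sqrt\Lambda$.
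With $g(\delta)=2^{-B}\min(1,2\pi/(a|\delta|))^2$, extended periodically, we obtain
\[
\|Z_\omega-z_\omega\|_*\le3B\sqrt\Lambda\int g(\delta)|\tilde x(\omega-\delta)|\,d\delta.
\]
We have $\int g\le K2^{-B}/a$ and $\sum_\omega g(\omega-\theta)\le K2^{-B}\ell/a$.
The Cauchy--Schwarz inequality gives $\sum_\omega\|Z_\omega-z_\omega\|_*^2\le KB^64^{-B}$.
Together with \eqref{eq:tail}, this yields
\[
\sum_\omega|\hat v(\omega)-Wz_\omega|^2\le2^{-B}J,\qquad\sum_\omega\|z_\omega\|^2\ge\tfrac15.
\]
By (E2), every $U$ then has $\|v_U\|_2^2\ge2^{-B/2}J$.
Consequently,
\begin{equation}\label{eq:approx}
\sum_\omega|\hat v(\omega)-Wz_\omega|^2\le\alpha\|v_U\|_2^2.
\end{equation}

By (E3), we can choose $U$ so that each $j\in U$ has $\re(Wz_0)_j\ge0$ and at most $160\alpha\ell$ active neurons on $I$.
For such $j$,
\begin{align*}
\|v_j\|_1&=2\|\rho(v_j)\|_1-\hat v_j(0)\\
&\le2\sqrt{160\alpha}\,\|v_j\|_2+|\hat v_j(0)-(Wz_0)_j|.
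\end{align*}
So $\|v_U\|_1^2\le729\alpha\|v_U\|_2^2$ by \eqref{eq:approx}.
Divide $v$ and all $z_\omega$ by $\|v_U\|_2$.
Apply Lemma~\ref{lem:patterns} on $\ZZ_\ell$, with parameter $729\alpha$ and $\xi(\omega)=W_Uz_\omega$.
Here $R\le LB^{-49}$, and we obtain a pattern with $|S|\ge B^{49}$ and
\begin{equation}\label{eq:firevent}
|W_Uz_\omega-t(\omega)|\le B^{-19}|t(\omega)|,\quad\omega\in S.
\end{equation}

\emph{Step 4: separated frequencies.}
Fix $\ell$, $U$ and a pattern.
Greedily choose $S^*\subseteq S$ with $|S^*|\ge|S|/B^{25}$ such that the $2|S^*|$ points $\pm\omega$, $\omega\in S^*$, are $D^6/\ell$-separated modulo $2\pi$.
We claim that arbitrary $z_\omega\in E_{\ell,\omega}$ satisfy
\begin{equation}\label{eq:riesz}
\Big\|\sum_{\omega\in\pm S^*}z_\omega\Big\|^2\ge\kappa D^{-6}\sum_{\omega\in\pm S^*}\|z_\omega\|^2.
\end{equation}
Let $p_\omega$ be the polynomial of $z_\omega$, and $M_\omega=\max_{[0,\Lambda]}|p_\omega|$.
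We bound the left side from below by inserting the weight $\varphi(k)=(k/\Lambda)^2(1-k/\Lambda)^2\le1$.

By Markov's inequality for polynomials, $|p_\omega|\ge M_\omega/2$ on a subinterval of length $\Lambda/(4D^2)$.
Since $\Lambda\ge\ell\ge|S|\ge D^3$, each diagonal term is at least $\kappa D^{-6}\Lambda M_\omega^2$.

The function $\varphi\langle p_\omega,p_{\omega'}\rangle$, extended by zero outside $[0,\Lambda]$, is $C^1$.
By Markov's inequality again, its second derivative is at most $KD^4M_\omega M_{\omega'}/\Lambda^2$ in modulus.
Two summations by parts bound the cross term by $KD^4M_\omega M_{\omega'}/(\Lambda\delta^2)$, where $\delta$ is the distance from $\omega$ to $\omega'$.
By separation, the cross terms total at most $KD^{-8}\Lambda\sum_\omega M_\omega^2$.
As $\|z_\omega\|^2\le\Lambda M_\omega^2$, the claim follows.

\emph{Step 5: the union bound.}
On (E2), any solution of \eqref{eq:firevent} lies in the shell
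\[
\frac{|t(\omega)|}{2B\sqrt J}\le\|z_\omega\|\le\frac{2^{1+B/8}|t(\omega)|}{\sqrt J}.
\]
This shell has a net of mesh $B^{-20}|t(\omega)|/\sqrt J$ with at most $e^{2CDB}\le e^L$ points.
By (E2), the nearest net point satisfies \eqref{eq:firevent} with twice the error.

Fix a net point $z_\omega$ for each $\omega\in S^*$.
The $L$ rows of $(W_U\re z_\omega)_{\omega\in S^*}$ are independent Gaussian vectors.
Since $\bar z_\omega\in E_{\ell,-\omega}$, inequality \eqref{eq:riesz} shows that their covariance is at least $\kappa D^{-6}\operatorname{diag}(\|z_\omega\|^2)$.
Each row thus has density at most $\prod_\omega KD^3B\sqrt J/|t(\omega)|$.
A ball of radius $r$ in $\RR^L$ has volume at most $(Kr/\sqrt L)^L$.
Taking real parts in \eqref{eq:firevent} and summing over the nets, the probability that (E2) holds and \eqref{eq:firevent} has a solution is at most
\[
(KB^{-6})^{L|S^*|}\le e^{-L|S|/B^{25}}\le e^{-R|S|}e^{-3J}.
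\]
By Lemma~\ref{lem:patterns}(i), the sum over all patterns, sets $U$ and scales $\ell$ is at most $2^JJ^2e^{-3J}\le e^{-J}$.
\end{proof}

\end{document}
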